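# FIRM THRESHOLDING PURSUIT: THE EXACT PRICE OF SPARSE APPROXIMATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many columns of a matrix $A$ an efficient algorithm must use in order to fit an arbitrary vector $\mathbf y$ as well as the best $s$ columns do. The answer is $\kappa s$, where $\kappa=(1+\delta)/(1-\delta)$ and $\delta$ is a restricted isometry constant of $A$. With any number $k>\kappa s$ of columns, a variant of Hard Thresholding Pursuit matches or beats the best $s$-term error after at most $s$ orthogonal projections. With $ts$ columns, for any fixed $1\le t<\kappa$, the task is NP-hard. The best earlier algorithms required $(2\kappa-1)s$ columns, and the best earlier lower bound, of order $\kappa^{1-\varepsilon}s$, relied on the Small-Set Expansion Hypothesis. In particular, a conjecture of Axiotis and Sviridenko holds under the sole assumption $\mathrm P\ne\mathrm{NP}$, and with a sharp constant. We also find the optimal approximation ratio below the threshold, and we show that the same threshold governs low-rank approximation.

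**Key words.** sparse approximation, thresholding, restricted isometry constants, subset selection, NP-hardness

**AMS subject classifications.** 65F10, 41A46, 68Q17, 94A12

## 1. Introduction

Data $\mathbf y\in\mathbb C^m$ must often be explained by a few columns of a matrix $A\in\mathbb C^{m\times N}$, although no exact sparse representation exists. The benchmark is then the best $s$-term error
$$E_s(\mathbf y):=\min\{\|\mathbf y-A\mathbf x\|_2:\ \|\mathbf x\|_0\le s\},$$
where $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$. Computing it is NP-hard [19], so two concessions are customary. The algorithm may use $k\ge s$ columns, and the matrix is assumed to satisfy, for some $0<\alpha\le\beta$,
$$\alpha\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le\beta\|\mathbf z\|_2^2\qquad\text{for all $2k$-sparse }\mathbf z\in\mathbb C^N. \tag{1.1}$$
We write $\kappa:=\beta/\alpha$. In terms of restricted isometry constants, one may take $\alpha=1-\delta_{2k}$ and $\beta=1+\delta_{2k}$. The task is to find $\hat{\mathbf x}$ such that
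$$\|\hat{\mathbf x}\|_0\le k\qquad\text{and}\qquad\|\mathbf y-A\hat{\mathbf x}\|_2\le E_s(\mathbf y). \tag{SA}$$

Foucart [12] proved that Hard Thresholding Pursuit with a small enough step stops after finitely many iterations for every $\mathbf y$, but its limit need not satisfy (SA). He also ranked algorithms heuristically by the restricted isometry conditions that they require. This leads to two questions. Is there an algorithm of this kind that reaches (SA) in finitely many iterations? Can its condition be proved the best among all efficient algorithms?

We answer both positively, and the condition is
$$k>\kappa s,\qquad\text{that is,}\qquad\delta_{2k}<\frac{k-s}{k+s}.$$
Section 2 describes the algorithm, called Firm Thresholding Pursuit. Section 3 shows that it solves (SA) under this condition (Theorem 3.3). Section 4 shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves (SA) with $k\le ts$ for a fixed $t<\kappa$, even approximately (Theorem 4.4). Both results hold for every $\kappa>1$. Low-rank matrices are treated in the Appendix.

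## 2. The rationale for the algorithm

We review two families of methods and then explain how the new one departs from them. Throughout, $1\le s\le k\le N$. The operator $H_k$ keeps $k$ entries of largest modulus and sets the others to zero. The vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes on the complement $\overline S$. We put $f(\mathbf z):=\|\mathbf y-A\mathbf z\|_2^2$.

**2.1. Hard thresholding and pursuit.** From a $k$-sparse vector $\mathbf u$, take the gradient step
$$\mathbf v=\mathbf u+\beta^{-1}A^*(\mathbf y-A\mathbf u). \tag{2.1}$$
Iterative Hard Thresholding (IHT) [6] moves to $H_k(\mathbf v)$. Hard Thresholding Pursuit (HTP) [12] moves to the minimizer of $f$ on the same index set. Jain, Tewari, and Kar [15] showed that both achieve (SA), up to a geometrically decaying error, when $k$ is of order $\kappa^2s$. For IHT, the exact requirement on $k/s$ is $\kappa^2$ [18].

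**2.2. Other thresholding rules.** A linear dependence on $\kappa$ can be obtained in two ways. Axiotis and Sviridenko [2] add an adaptive quadratic penalty, which gives their algorithm ARHT. Liu and Barber [18] replace $H_k$ by an operator that also shrinks the entries it keeps. Their best operators succeed when $k>(2\kappa-1)s$. They also prove that no thresholding operator applied to (2.1) yields iterates with a better guarantee.

**2.3. Firm Thresholding Pursuit.** In the setting of [18], one vector serves both as the next starting point and as the proposed solution. These roles conflict. A good proposal keeps the $k$ selected entries in full. A good starting point discounts the entries that were barely selected, since they may well be wrong. We therefore use a different operator for each role.

Let $\lambda(\mathbf v)$ be the $k$th largest modulus of the entries of $\mathbf v$. For $0<\gamma<1$, define
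$$F_\gamma(\mathbf v)_j:=\operatorname{sgn}(v_j)\,\min\Big\{|v_j|,\ \frac{(|v_j|-\lambda(\mathbf v))_+}{1-\gamma}\Big\}.$$
This is the firm shrinkage of Gao and Bruce [13], with a threshold read from the data. Note that $F_\gamma(\mathbf v)$ is supported in every index set of $k$ largest entries of $\mathbf v$.

The Firm Thresholding Pursuit (FTP) algorithm has parameters $\gamma$ and $J\ge1$. It starts from $S^0=\emptyset$ and $\mathbf x^0=0$. Given $\mathbf x^n$, it sets $\mathbf u^{n,0}=\mathbf x^n$ and computes
$$\mathbf v^{n,\ell}=\mathbf u^{n,\ell-1}+\beta^{-1}A^*(\mathbf y-A\mathbf u^{n,\ell-1}),\quad \mathbf u^{n,\ell}=F_\gamma(\mathbf v^{n,\ell}),\quad 1\le\ell\le J, \tag{FTP$_1$}$$
$$S^{n+1}=\text{an index set of $k$ largest entries of }\mathbf v^{n,J}, \tag{FTP$_2$}$$
$$\mathbf x^{n+1}=\operatorname{argmin}\{f(\mathbf z):\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}. \tag{FTP$_3$}$$
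The *candidates* after $n$ iterations are $\mathbf x^0,\dots,\mathbf x^n$ and the vectors $H_k(\mathbf v^{i,\ell})$ with $i<n$. They are all $k$-sparse. The output $\hat{\mathbf x}^n$ is a candidate with the smallest value of $f$. If $J=1$, the sequence $(\mathbf x^n)$ is that of HTP with step $1/\beta$.

## 3. Theoretical guarantees

We first analyze one inner step. We then treat the cases $k>\kappa s$ and $k\le\kappa s$ in turn. Condition (1.1) is assumed in the whole section, and $\mathbf y$ is arbitrary.

**3.1. A single step.** The following inequality links the two thresholding operators.

LEMMA 3.1. *For all $\mathbf v,\mathbf x\in\mathbb C^N$, with $\lambda:=\lambda(\mathbf v)$,*
$$\|\mathbf v-H_k(\mathbf v)\|_2^2+k\lambda^2+(1-\gamma)\|\mathbf x-F_\gamma(\mathbf v)\|_2^2\le\|\mathbf v-\mathbf x\|_2^2+\frac{\lambda^2}{\gamma}\|\mathbf x\|_0. \tag{3.1}$$

*Proof.* Consider the minimax concave penalty [20], given by $\varphi(r)=2\lambda r-\gamma r^2$ for $0\le r\le\lambda/\gamma$ and by $\varphi(r)=\lambda^2/\gamma$ for $r\ge\lambda/\gamma$. The function $\varphi(r)+\gamma r^2$ is convex and nondecreasing on $[0,\infty)$. Hence, with
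$$h_j(w):=|w-v_j|^2+\varphi(|w|),$$
the function $h_j(w)-(1-\gamma)|w|^2$ is convex on $\mathbb C$. So $h_j$ has a unique minimizer $w_j$, and
$$h_j(w_j)+(1-\gamma)|x_j-w_j|^2\le h_j(x_j)\le|v_j-x_j|^2+\frac{\lambda^2}{\gamma}\,1_{\{x_j\ne0\}}. \tag{3.2}$$

The minimizer has the form $r\operatorname{sgn}(v_j)$ with $r\ge0$. The derivative of $(r-|v_j|)^2+\varphi(r)$ is $2(r-|v_j|)+2(\lambda-\gamma r)_+$, which leaves three cases.

- If $|v_j|\le\lambda$, then $r=0$ and $h_j(w_j)=|v_j|^2$.
- If $\lambda\le|v_j|\le\lambda/\gamma$, then $r=(|v_j|-\lambda)/(1-\gamma)\le\lambda/\gamma$, and
$$h_j(w_j)=(\lambda-\gamma r)^2+\varphi(r)=\lambda^2+(1-\gamma)\varphi(r)\ge\lambda^2.$$
- If $|v_j|\ge\lambda/\gamma$, then $r=|v_j|$ and $h_j(w_j)=\lambda^2/\gamma\ge\lambda^2$.

Thus $w_j=F_\gamma(\mathbf v)_j$. Moreover, $h_j(w_j)\ge\lambda^2$ for the $k$ indices kept by $H_k$, and $h_j(w_j)=|v_j|^2$ for the others. Summing (3.2) over $j$ gives (3.1). □

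We combine this with (1.1), much as in [18].

PROPOSITION 3.2. *Let $\mathbf u$ be $k$-sparse and let $\mathbf v$ be given by (2.1). For every $s$-sparse $\mathbf x$,*
$$f(H_k(\mathbf v))-f(\mathbf x)\le(\beta-\alpha)\|\mathbf x-\mathbf u\|_2^2-\beta(1-\gamma)\|\mathbf x-F_\gamma(\mathbf v)\|_2^2+\beta\lambda(\mathbf v)^2\Big(\frac{\|\mathbf x\|_0}{\gamma}-k\Big). \tag{3.3}$$

*Proof.* Expand $f$ around $\mathbf u$ and complete the square. With $C:=f(\mathbf u)-\beta\|\mathbf v-\mathbf u\|_2^2$, this gives, for every $\mathbf z$,
$$f(\mathbf z)=C+\beta\|\mathbf z-\mathbf v\|_2^2-\big(\beta\|\mathbf z-\mathbf u\|_2^2-\|A(\mathbf z-\mathbf u)\|_2^2\big).$$
Both $H_k(\mathbf v)-\mathbf u$ and $\mathbf x-\mathbf u$ are $2k$-sparse, so (1.1) yields
$$f(H_k(\mathbf v))\le C+\beta\|H_k(\mathbf v)-\mathbf v\|_2^2,\qquad f(\mathbf x)\ge C+\beta\|\mathbf x-\mathbf v\|_2^2-(\beta-\alpha)\|\mathbf x-\mathbf u\|_2^2.$$
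Subtract the second inequality from the first and apply (3.1). □

**3.2. Reaching the best $s$-term error in finitely many iterations.** The table lists the ratios $k/s$ beyond which the various algorithms are known to succeed. The earlier guarantees allow an additive error in (SA). Step (FTP$_3$) lets us remove it.

| Algorithm | IHT | HTP | ARHT | Best single operator | FTP |
|---|---|---|---|---|---|
| Reference | [18] | [15] | [2] | [18] | this paper |
| Ratio $k/s$ | $\kappa^2$ | $O(\kappa^2)$ | $O(\kappa)$ | $2\kappa-1$ | $\boldsymbol\kappa$ |

The iteration count below does not depend on $\mathbf y$. It parallels the $O(s)$ bound of [7] for the recovery of sparse vectors by HTP.

THEOREM 3.3. *Suppose that $k>\kappa s$. Take $\gamma=s/k$, and choose $J$ such that*
$$(1+\kappa)\rho^J\le\frac12,\qquad\text{where}\quad\rho:=\frac{1-1/\kappa}{1-\gamma}<1.$$
*Then, for every $\mathbf y\in\mathbb C^m$, the output of (FTP) satisfies*
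$$\|\mathbf y-A\hat{\mathbf x}^n\|_2^2\le E_s(\mathbf y)^2+\kappa\,2^{-n}\|\mathbf y\|_2^2\qquad\text{for all }n\ge0, \tag{3.4}$$
*and after $s$ iterations it satisfies*
$$\|\mathbf y-A\hat{\mathbf x}^s\|_2\le E_s(\mathbf y). \tag{3.5}$$

*Proof.* Let $\mathbf x$ be an $s$-sparse vector with $f(\mathbf x)=E_s(\mathbf y)^2$, and put $e_i:=\|\mathbf x_{\overline{S^i}}\|_2^2$. Fix $n$. We may assume that every candidate after $n$ iterations has a larger value of $f$ than $\mathbf x$, since otherwise there is nothing to prove.

We first use (FTP$_3$). Let $i\le n$. The residual of $\mathbf x^i$ is orthogonal to the columns indexed by $S^i$, and the residual of $\mathbf x$ is orthogonal to those indexed by $\operatorname{supp}(\mathbf x)$. Therefore
$$f(\mathbf x^i)+\|A(\mathbf x_{S^i}-\mathbf x^i)\|_2^2=f(\mathbf x_{S^i})=f(\mathbf x)+\|A\mathbf x_{\overline{S^i}}\|_2^2\le f(\mathbf x)+\beta e_i. \tag{3.6}$$
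Since $f(\mathbf x^i)>f(\mathbf x)$, we get $\alpha\|\mathbf x_{S^i}-\mathbf x^i\|_2^2\le\beta e_i$, and hence
$$\|\mathbf x-\mathbf x^i\|_2^2\le(1+\kappa)e_i. \tag{3.7}$$

We next use (FTP$_1$). Let $i<n$, and apply (3.3) with $\mathbf u=\mathbf u^{i,\ell-1}$. Its left-hand side is positive and its last term is at most zero, so
$$\|\mathbf x-\mathbf u^{i,\ell}\|_2^2\le\rho\,\|\mathbf x-\mathbf u^{i,\ell-1}\|_2^2.$$
The vector $\mathbf u^{i,J}$ is supported in $S^{i+1}$. Together with (3.7), this gives
$$e_{i+1}\le\|\mathbf x-\mathbf u^{i,J}\|_2^2\le\rho^J(1+\kappa)e_i\le e_i/2. \tag{3.8}$$
As $A\mathbf x$ is an orthogonal projection of $\mathbf y$, we have $e_0=\|\mathbf x\|_2^2\le\|\mathbf y\|_2^2/\alpha$. Now (3.4) follows from (3.6) and (3.8).

To prove (3.5), we show that our assumption is impossible when $n=s$. By (3.6), it makes all of $e_0,\dots,e_s$ positive. Let $a_1\ge\dots\ge a_s\ge0$ be the $s$ largest of the numbers $|x_j|^2$. Put $b_p:=a_p+\dots+a_s$ and $b_{s+1}:=0$. Each $e_i$ is the sum of a subfamily of $a_1,\dots,a_s$, and there is a $p\le s$ with $b_{p+1}<e_i\le b_p$. The first inequality forces the subfamily to contain one of $a_1,\dots,a_p$, so $e_i\ge a_p$. It follows that $2e_i>a_p+b_{p+1}=b_p$.

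Thus each of the $s+1$ numbers $e_i$ lies in one of the $s$ intervals $(b_p/2,b_p]$. By (3.8), no interval contains two of them, which is a contradiction. □

*Remark.* Since $1-\rho\ge1/\kappa-s/k$, one may take $J=\lceil\ln(2+2\kappa)/(1/\kappa-s/k)\rceil$. This is a constant when $k\ge ts$ for fixed $t>\kappa$. For real rational data and parameters, each inner step is piecewise affine with rational coefficients. Bit lengths then grow only additively, and the algorithm runs in polynomial time.

If $\mathbf y=A\mathbf x+\mathbf e$ with $\mathbf x$ being $s$-sparse, then (3.5) gives $\|A(\hat{\mathbf x}^s-\mathbf x)\|_2\le2\|\mathbf e\|_2$. So the algorithm also provides the robust recovery estimate $\|\hat{\mathbf x}^s-\mathbf x\|_2\le2\|\mathbf e\|_2/\sqrt\alpha$.

**3.3. Approximation with fewer terms.** When $k\le\kappa s$, we ask for a fraction $\theta$ of the energy explained by the best $s$ columns, that is,
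$$\|\mathbf y\|_2^2-\|\mathbf y-A\hat{\mathbf x}\|_2^2\ge\theta\,\big(\|\mathbf y\|_2^2-E_s(\mathbf y)^2\big). \tag{3.9}$$
This is the usual criterion in subset selection. The choice $\theta=1$ gives the inequality in (SA). For $k=s$, the value $\theta=1/\kappa$ is known to be attainable [9].

THEOREM 3.4. *Suppose that $k\le\kappa s$ and $0<\theta<k/(\kappa s)$. Take $\gamma=\theta s/k$, and choose $J$ such that $\rho^J<1-\theta$, where $\rho:=(1-1/\kappa)/(1-\gamma)<1$. Then $\hat{\mathbf x}=\hat{\mathbf x}^1$ satisfies (3.9).*

*Proof.* Let $\mathbf x$ be as in the previous proof. We may assume that $\mathbf x\ne0$, because $0$ is a candidate. Put
$$\Psi(\mathbf u):=\theta\|\mathbf x-\mathbf u\|_2^2+(1-\theta)\|\mathbf u\|_2^2=\|\mathbf u-\theta\mathbf x\|_2^2+\theta(1-\theta)\|\mathbf x\|_2^2.$$
Add $\theta$ times (3.3) for $\mathbf x$ to $1-\theta$ times (3.3) for the zero vector. The terms involving $\lambda(\mathbf v)$ have a nonpositive sum, so
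$$f(H_k(\mathbf v^{0,\ell}))-\theta f(\mathbf x)-(1-\theta)f(0)\le(\beta-\alpha)\Psi(\mathbf u^{0,\ell-1})-\beta(1-\gamma)\Psi(\mathbf u^{0,\ell}).$$
If (3.9) failed, the left-hand side would be positive for every $\ell\le J$. We would then obtain $\Psi(\mathbf u^{0,J})\le\rho^J\Psi(0)<\theta(1-\theta)\|\mathbf x\|_2^2$, which is impossible. □

## 4. Computational limits

Axiotis and Sviridenko [2] conjectured that no polynomial-time algorithm improves on the linear dependence of $k/s$ on $\kappa$. Lin, Mirrokni, and Woodruff [17] recently excluded $k=O(\kappa^{1-\varepsilon}s)$ for every $\varepsilon>0$, assuming a randomized version of the Small-Set Expansion Hypothesis. We prove here that Theorems 3.3 and 3.4 are optimal, constants included, unless $\mathrm P=\mathrm{NP}$.

The only external ingredient is the following form of the PCP theorem [1], taken from [11, Proposition 2.1.2].

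> There is a constant $c_0>0$ for which the following problem is NP-hard. The input is a CNF formula in which each clause has three distinct variables and each variable occurs in exactly five clauses. One must distinguish the YES case, where the formula is satisfiable, from the NO case, where every assignment violates at least a fraction $c_0$ of the clauses.

The plan follows [14] and [8]. We encode the formula in a subspace, and then apply a fixed linear map that treats basis vectors and spread vectors differently. The additional difficulty here is that a sparse vector may be concentrated on an arbitrarily small part of the instance. Our estimates must therefore hold at all scales at once. Subspaces and matrices in this section are real, and $[n]:=\{1,\dots,n\}$.

**4.1. A subspace of spread vectors.** Let the formula have $M$ clauses. Represent each variable by a real unknown $z$ and its negation by $1-z$. For each clause with literals $\ell_1,\ell_2,\ell_3$, introduce two new unknowns $z',z''$ and the equation
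$$\ell_1+\ell_2+\ell_3=1+z'+z''.$$
This gives a system $B\mathbf z=\mathbf d$ in $n\le3M$ unknowns. In the YES case, it has a solution $\mathbf z^\star\in\{0,1\}^n$.

In the NO case, take any real solution and round each coordinate to a nearest element of $\{0,1\}$. If the five unknowns of an equation each move by less than $1/5$, then the equation remains true, because its two sides become integers differing by less than one. The corresponding clause is then satisfied. Each unknown occurs in at most five equations, so at least $c_0M/5$ unknowns move by $1/5$ or more. With $c:=\sqrt{c_0/375}$, we obtain
$$\frac1n\sum_{j=1}^n\min\{|z_j|,|1-z_j|\}^2\ge c^2\qquad\text{whenever }B\mathbf z=\mathbf d. \tag{4.1}$$

Let $V_1$ be the space of functions $u:[n]\times\{0,1\}\to\mathbb R$ for which there is a number $a$, called the *total* of $u$, such that
$$u(j,0)+u(j,1)=a\quad\text{for all }j,\qquad B\,u(\cdot,1)=a\,\mathbf d.$$
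In the NO case, every $u\in V_1$ satisfies
$$\frac1n\sum_{j=1}^n\min\{|u(j,0)|,|u(j,1)|\}^2\ge c^2a^2. \tag{4.2}$$
This is trivial if $a=0$, and otherwise it is (4.1) for $\mathbf z=u(\cdot,1)/a$.

Fix an integer $r\ge1$ and put $\Sigma:=\{0,1\}^r$. A *slice in direction $i$* of a function $v:[n]^r\times\Sigma\to\mathbb R$ is the function of $(j_i,\sigma_i)$ obtained by fixing all other coordinates of $(\mathbf j,\sigma)$. Let $V$ be the space of functions all of whose slices belong to $V_1$. We write $v_{\mathbf j}:=v(\mathbf j,\cdot)\in\mathbb R^\Sigma$ for the *blocks* of $v$.

In the YES case, $V$ contains the function
$$v^\star(\mathbf j,\sigma):=1_{\{\sigma=\sigma(\mathbf j)\}},\qquad\sigma(\mathbf j):=(z^\star_{j_1},\dots,z^\star_{j_r}),$$
whose blocks are basis vectors. In the NO case, the blocks of every element of $V$ are spread out on average, however uneven their norms may be.

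LEMMA 4.1. *In the NO case, every $v\in V$ satisfies*
$$\sum_{\mathbf j\in[n]^r}\|v_{\mathbf j}\|_\infty^2\le\frac{(1+1/c)^2}{r}\,\|v\|_2^2.$$

*Proof.* Let $\sigma^i$ denote $\sigma$ with its $i$th bit flipped, and set
$$\mu_i(\mathbf j):=\max_{\sigma\in\Sigma}\ \min\{|v(\mathbf j,\sigma)|,|v(\mathbf j,\sigma^i)|\}.$$
For fixed $\mathbf j$, choose for each $i$ an edge $\{\sigma,\sigma^i\}$ of the cube $\Sigma$ that attains this maximum. A cycle in the cube uses each direction an even number of times, so these $r$ edges form a forest. Root each tree and assign to each edge its endpoint farther from the root. Distinct edges receive distinct endpoints, whence
$$\sum_{i=1}^r\mu_i(\mathbf j)^2\le\|v_{\mathbf j}\|_2^2. \tag{4.3}$$

Now fix $i$ and $\mathbf j$, and choose $\sigma$ with $|v(\mathbf j,\sigma)|=\|v_{\mathbf j}\|_\infty$. Then $|v(\mathbf j,\sigma^i)|\le\mu_i(\mathbf j)$. The slice in direction $i$ through $(\mathbf j,\sigma)$ has total $a=v(\mathbf j,\sigma)+v(\mathbf j,\sigma^i)$. Let $\bar\mu_i(\mathbf j)$ be the root mean square of $\mu_i(\mathbf j')$ over the $n$ tuples $\mathbf j'$ that agree with $\mathbf j$ outside position $i$. Applied to this slice, (4.2) gives $c|a|\le\bar\mu_i(\mathbf j)$. Consequently,
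$$\|v_{\mathbf j}\|_\infty\le\mu_i(\mathbf j)+|a|\le\mu_i(\mathbf j)+\bar\mu_i(\mathbf j)/c.$$
The functions $\mu_i$ and $\bar\mu_i$ have the same $\ell_2$-norm on $[n]^r$. The triangle inequality therefore yields
$$\sum_{\mathbf j}\|v_{\mathbf j}\|_\infty^2\le(1+1/c)^2\sum_{\mathbf j}\mu_i(\mathbf j)^2.$$
It remains to average over $i$ and use (4.3). □

**4.2. From spread vectors to sets.** We need a map that sends basis vectors close to indicator vectors, and spread vectors to vectors nearly orthogonal to all indicator vectors. The latter happens when the energy is shared among many different magnitudes, the phenomenon behind the logarithmic gap between discrepancy and spectral norm [5]. We produce it by sending each coordinate along a random path in a binary tree.

Fix an integer $L\ge1$. Let $\mathcal T$ be the set of binary strings $\tau$ of length $1\le|\tau|\le L$, and write $\tau\preceq\tau'$ if $\tau$ is a prefix of $\tau'$. Let $\Omega$ be the set of all maps $\omega:\Sigma\to\{0,1\}^L$. Define $T:\mathbb R^\Sigma\to\mathbb R^{\Omega\times\mathcal T}$ by
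$$(Tu)(\omega,\tau):=\sum_{\sigma\in\Sigma}u(\sigma)\big(1_{\{\tau\preceq\omega(\sigma)\}}-2^{-|\tau|}\big).$$
For each $\omega$, the entries of $Tu$ at any fixed depth $|\tau|$ sum to zero.

LEMMA 4.2. *For every $u\in\mathbb R^\Sigma$ and every set $U\subseteq\Omega\times\mathcal T$,*
$$\|Tu\|_2^2\le L|\Omega|\,\|u\|_2^2,\qquad\langle\mathbf 1_U,Tu\rangle\le\sqrt{|\Omega||U|}\,\big(12\|u\|_2+L2^{L/4}\|u\|_4\big).$$

*Proof.* Let $\omega$ be uniformly distributed on $\Omega$. For $|\tau|=d$, the variables $1_{\{\tau\preceq\omega(\sigma)\}}-2^{-d}$, $\sigma\in\Sigma$, are independent and centered. Their second and fourth moments are at most $2^{-d}$. Summing over the $2^d$ strings of length $d$, we get
$$\sum_{|\tau|=d}\mathbb E\,(Tu)(\omega,\tau)^2\le\|u\|_2^2,\qquad\sum_{|\tau|=d}\mathbb E\,(Tu)(\omega,\tau)^4\le3\cdot2^{-d}\|u\|_2^4+\|u\|_4^4. \tag{4.4}$$
The first assertion follows by summing over $d$.

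For the second, assume $U\neq\emptyset$ and put $\nu:=|U|/|\Omega|$. Let $I_d$ be the contribution of depth $d$ to $\langle\mathbf 1_U,Tu\rangle/|\Omega|$. By (4.4), the Cauchy–Schwarz and Hölder inequalities give, respectively,
$$I_d\le2^{d/2}\|u\|_2,\qquad I_d\le\nu^{3/4}\big(3^{1/4}2^{-d/4}\|u\|_2+\|u\|_4\big).$$
We use the first bound when $2^d\le\nu$. We use the second when $2^d>\nu$, in which case $\nu^{3/4}\le2^{L/4}\sqrt\nu$. Summing two geometric series, we obtain
$$\sum_{d=1}^LI_d\le\sqrt\nu\,\Big(\frac1{1-2^{-1/2}}+\frac{3^{1/4}}{1-2^{-1/4}}\Big)\|u\|_2+\sqrt\nu\,L2^{L/4}\|u\|_4.$$
The constant in parentheses is less than $12$. □

The next statement takes the place of the Small-Set Expansion Hypothesis. It does not prove that hypothesis, because the matrix $P$ has entries of both signs. For a closely related ratio problem, hardness within every constant factor was obtained in [4] under additional conjectures.

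PROPOSITION 4.3. *For every fixed $\eta\in(0,1)$, one can compute from the formula, in polynomial time, an integer $s$ and a rational symmetric $N\times N$ matrix $P$, with eigenvalues in $[0,1]$ and with $P\mathbf 1=0$, such that:*

- *in the YES case, some set $S$ of size $s$ satisfies $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)s$;*
- *in the NO case, every set $U\subseteq[N]$ satisfies $\langle\mathbf 1_U,P\mathbf 1_U\rangle\le\eta|U|$.*

*Proof.* Choose integers $L\ge169/\eta$ and $r\ge(1+1/c)^2L^42^L$. These are constants, and so are $|\Omega|$ and $|\mathcal T|$. We identify $[N]$ with $[n]^r\times\Omega\times\mathcal T$, which has polynomial size.

Let $W$ apply $T$ to each block, so that $Wv=(Tv_{\mathbf j})_{\mathbf j}$. Let $\Pi$ be the orthogonal projector onto $V$. It is rational and computable in polynomial time from the equations defining $V$. Put
$$P:=\frac{W\Pi W^*}{L|\Omega|}.$$
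By Lemma 4.2, the eigenvalues of $P$ lie in $[0,1]$. The entries of $Tu$ always sum to zero, so $P\mathbf 1=0$. For every set $U$,
$$\langle\mathbf 1_U,P\mathbf 1_U\rangle=\frac1{L|\Omega|}\Big(\max_{v\in V,\ \|v\|_2\le1}\langle\mathbf 1_U,Wv\rangle\Big)^2. \tag{4.5}$$

Set $s:=n^r|\Omega|L$. In the YES case, the set $S:=\{(\mathbf j,\omega,\tau):\tau\preceq\omega(\sigma(\mathbf j))\}$ has size $s$. We have $\|v^\star\|_2^2=n^r$ and
$$\langle\mathbf 1_S,Wv^\star\rangle=n^r|\Omega|\sum_{d=1}^L(1-2^{-d})\ge n^r|\Omega|(L-1).$$
Hence (4.5) gives $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-1/L)^2s\ge(1-\eta)s$.

In the NO case, let $v\in V$ with $\|v\|_2\le1$. By the Cauchy–Schwarz inequality and Lemma 4.1,
$$\sum_{\mathbf j}\|v_{\mathbf j}\|_4^2\le\sum_{\mathbf j}\|v_{\mathbf j}\|_2\|v_{\mathbf j}\|_\infty\le\frac{1+1/c}{\sqrt r}\le\frac1{L^22^{L/2}}.$$
Split $U$ into its parts $U_{\mathbf j}\subseteq\Omega\times\mathcal T$. Lemma 4.2 and the Cauchy–Schwarz inequality yield
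$$\langle\mathbf 1_U,Wv\rangle\le\sum_{\mathbf j}\sqrt{|\Omega||U_{\mathbf j}|}\,\big(12\|v_{\mathbf j}\|_2+L2^{L/4}\|v_{\mathbf j}\|_4\big)\le13\sqrt{|\Omega||U|}.$$
By (4.5), $\langle\mathbf 1_U,P\mathbf 1_U\rangle\le169|U|/L\le\eta|U|$. □

**4.3. Hardness of sparse approximation.** In the main lower bound, (1.1) holds for all vectors. Restricted isometry assumptions of higher order would therefore not help.

THEOREM 4.4. *Fix rational numbers $0<\alpha<\beta$, and let $\kappa=\beta/\alpha$, $1\le t<\kappa$, and $t/\kappa<\theta\le1$. Consider inputs consisting of an integer $s$, a rational vector $\mathbf y$, and a rational matrix $A$ such that all eigenvalues of $A^*A$ lie in $[\alpha,\beta]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every such input, a vector $\hat{\mathbf x}$ satisfying $\|\hat{\mathbf x}\|_0\le ts$ and (3.9). In particular, (SA) with $k=\lfloor ts\rfloor$ is NP-hard.*

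*Proof.* Choose $\eta\in(0,1)$ so small that
$$\theta(1-\kappa\eta)>t(1/\kappa+\eta). \tag{4.6}$$
Take $P$ and $s$ from Proposition 4.3, and put $Q:=\beta I-(\beta-\alpha)P$. The eigenvalues of $Q$ lie in $[\alpha,\beta]$.

A rational matrix $A$ with $A^*A=Q$ can be found in polynomial time. Indeed, Gaussian elimination writes $Q=\sum_id_i\mathbf g_i\mathbf g_i^*$ with rational vectors $\mathbf g_i$ and positive rationals $d_i$. A positive rational $p/q=pq/q^2$ is a sum of $O(\log(2pq))$ rational squares, since each power of two in the binary expansion of $pq$ is a square or twice a square. Each square $w^2$ in the expansion of $d_i$ contributes a row $w\mathbf g_i^*$ to $A$.

Let $\mathbf y:=A\mathbf 1/\beta$. Since $P\mathbf 1=0$, we have $A^*\mathbf y=\mathbf 1$. The energy explained by a vector $\mathbf z$ is thus
$$G(\mathbf z):=\|\mathbf y\|_2^2-\|\mathbf y-A\mathbf z\|_2^2=2\operatorname{Re}\langle\mathbf 1,\mathbf z\rangle-\langle\mathbf z,Q\mathbf z\rangle.$$

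In the YES case, $\langle\mathbf 1_S,Q\mathbf 1_S\rangle\le(\alpha+\beta\eta)s$. The $s$-sparse vector $\mathbf 1_S/\alpha$ therefore satisfies
$$G(\mathbf 1_S/\alpha)\ge\frac s\alpha(1-\kappa\eta). \tag{4.7}$$

For the NO case, note that convexity gives $1/(\beta-(\beta-\alpha)p)\le(1-p)/\beta+p/\alpha$ for $p\in[0,1]$. Hence $Q^{-1}\le I/\beta+P/\alpha$ in the positive semidefinite order. If $\mathbf z$ has support $U$, it follows that
$$G(\mathbf z)=2\operatorname{Re}\langle\mathbf 1_U,\mathbf z\rangle-\langle\mathbf z,Q\mathbf z\rangle\le\langle\mathbf 1_U,Q^{-1}\mathbf 1_U\rangle\le\frac{|U|}\alpha\Big(\frac1\kappa+\eta\Big). \tag{4.8}$$

An algorithm as in the statement would return $\hat{\mathbf x}$ with $G(\hat{\mathbf x})\ge\theta(1-\kappa\eta)s/\alpha$ in the YES case, by (3.9) and (4.7). In the NO case, (4.8) would give $G(\hat{\mathbf x})\le t(1/\kappa+\eta)s/\alpha$. By (4.6), computing $G(\hat{\mathbf x})$ would distinguish the two cases. □

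*Remark.* The gap between the two cases is a constant multiple of $s$. The proof thus also excludes algorithms that only guarantee $f(\hat{\mathbf x})\le E_s(\mathbf y)^2+\varepsilon$ in time polynomial in the input size and in $1/\varepsilon$. Taking $\kappa$ to be a large constant rules out every bound $k/s=o(\kappa)$, which proves the conjecture of [2] assuming $\mathrm P\ne\mathrm{NP}$. For randomized algorithms, the same conclusions hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The hard systems can also be made underdetermined. Replace $A$ by $\operatorname{diag}(A,A')$ and pad $\mathbf y$ with zeros, where $A'$ is a sufficiently wide matrix satisfying (1.1), for instance a rescaled matrix from [10]. Then (1.1) still holds, and using the new columns can only decrease $G$.

## 5. Conclusion

Unless $\mathrm P=\mathrm{NP}$, matching the best $s$-term error in polynomial time costs exactly a factor $\kappa$ in sparsity. More generally, the threshold for the fraction of the optimal explained energy attainable with $ts$ terms is $\min\{1,t/\kappa\}$. Both limits are met by an algorithm made only of gradient steps, thresholding, and the projection step of Hard Thresholding Pursuit. For this task, no better restricted isometry condition can be found. With $k=2s$, for example, the condition $\delta_{4s}<1/3$ is sufficient, and $1/3$ cannot be replaced by any larger constant.

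Our hard instances have large residuals, so they say nothing about the recovery of exactly sparse vectors from exact measurements. We have not tested the algorithm numerically, and its performance on typical data remains to be examined.

## REFERENCES

[1] S. ARORA, C. LUND, R. MOTWANI, M. SUDAN, AND M. SZEGEDY, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] K. AXIOTIS AND M. SVIRIDENKO, *Sparse convex optimization via adaptively regularized hard thresholding*, J. Mach. Learn. Res., 22 (2021).

[3] R. BHATIA, *Matrix Analysis*, Springer, 1997.

[4] A. BHASKARA, M. CHARIKAR, R. MANOKARAN, AND A. VIJAYARAGHAVAN, *On quadratic programming with a ratio objective*, in Proceedings of ICALP, 2012.

[5] Y. BILU AND N. LINIAL, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica, 26 (2006), pp. 495–519.

[6] T. BLUMENSATH AND M. E. DAVIES, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal., 27 (2009), pp. 265–274.

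[7] J.-L. BOUCHOT, S. FOUCART, AND P. HITCZENKO, *Hard thresholding pursuit algorithms: number of iterations*, Appl. Comput. Harmon. Anal., 41 (2016), pp. 412–435.

[8] J. BRIËT, O. REGEV, AND R. SAKET, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017).

[9] A. DAS AND D. KEMPE, *Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection*, in Proceedings of ICML, 2011.

[10] R. A. DEVORE, *Deterministic constructions of compressed sensing matrices*, J. Complexity, 23 (2007), pp. 918–925.

[11] U. FEIGE, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[12] S. FOUCART, *Hard thresholding pursuit: an algorithm for compressive sensing*, SIAM J. Numer. Anal., 49 (2011), pp. 2543–2563.

[13] H.-Y. GAO AND A. G. BRUCE, *WaveShrink with firm shrinkage*, Statist. Sinica, 7 (1997), pp. 855–874.

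[14] V. GURUSWAMI, P. RAGHAVENDRA, R. SAKET, AND Y. WU, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016).

[15] P. JAIN, A. TEWARI, AND P. KAR, *On iterative hard thresholding methods for high-dimensional M-estimation*, in Proceedings of NIPS, 2014.

[16] A. S. LEWIS, *The convex analysis of unitarily invariant matrix functions*, J. Convex Anal., 2 (1995), pp. 173–183.

[17] H. LIN, V. MIRROKNI, AND D. P. WOODRUFF, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[18] H. LIU AND R. F. BARBER, *Between hard and soft thresholding: optimal iterative thresholding algorithms*, Inf. Inference, 9 (2020), pp. 899–933.

[19] B. K. NATARAJAN, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995), pp. 227–234.

[20] C.-H. ZHANG, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist., 38 (2010), pp. 894–942.

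## Appendix

We show that the threshold is unchanged when sparsity is replaced by rank. Now $A$ is a linear map on a space of matrices with the Frobenius inner product, and $H_k$ and $F_\gamma$ act on singular values.

THEOREM A.1. (a) *Suppose that (1.1) holds for all matrices of rank at most $2k$, and that $k>\kappa s$. Let $\gamma$ and $\rho$ be as in Theorem 3.3. For every $J\ge1$ and every $X$ of rank at most $s$, the first $J$ steps of (FTP$_1$) from zero produce a candidate $\hat X$ of rank at most $k$ with*
$$f(\hat X)\le f(X)+\beta\rho^J\|X\|_F^2.$$
(b) *Theorem 4.4 remains true with rank in place of sparsity.*

*Proof.* (a) Write $\varsigma_i(Z)$ for the singular values of $Z$ in nonincreasing order. We use two standard facts. The function $\sum_i\psi(\varsigma_i(Z))$ is convex whenever $\psi$ is convex and nondecreasing on $[0,\infty)$ [16]. Also, $\|Z-Y\|_F^2\ge\sum_i(\varsigma_i(Z)-\varsigma_i(Y))^2$, which is Mirsky's inequality [3].

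Given $Y$, take $\lambda=\varsigma_k(Y)$ and put $h(Z):=\|Z-Y\|_F^2+\sum_i\varphi(\varsigma_i(Z))$. By the first fact, $h(Z)-(1-\gamma)\|Z\|_F^2$ is convex. By the second fact and the scalar computation in Lemma 3.1, $h$ is minimized at $F_\gamma(Y)$, with a value of at least $\|Y-H_k(Y)\|_F^2+k\lambda^2$. So (3.1) holds with $\operatorname{rank}(X)$ in place of $\|\mathbf x\|_0$, and so does (3.3).

If one of the first $J-1$ candidates has $f\le f(X)$, we are done. Otherwise, by (3.3), each of the first $J-1$ steps multiplies the squared distance to $X$ by at most $\rho$. Then (3.3) bounds the excess of the $J$th candidate over $f(X)$ by $(\beta-\alpha)\rho^{J-1}\|X\|_F^2\le\beta\rho^J\|X\|_F^2$.

(b) On $N\times N$ matrices, let $\mathcal P(Z)$ be the diagonal matrix with diagonal $P\operatorname{diag}(Z)$. This operator is self-adjoint, has eigenvalues in $[0,1]$, and annihilates the identity matrix $I$. Put $\mathcal Q:=\beta\,\mathrm{Id}-(\beta-\alpha)\mathcal P$. Factor $\mathcal Q=A^*A$ as before and take $\mathbf y:=A(I)/\beta$. Then
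$$G(Z)=2\operatorname{Re}\operatorname{tr}(Z)-\langle Z,\mathcal QZ\rangle.$$
In the YES case, (4.7) holds for the diagonal matrix with diagonal $\mathbf 1_S/\alpha$, which has rank $s$.

In the NO case, let $Z$ have rank $q$, and let $R$ be the orthogonal projector onto its column space. Then $\operatorname{Re}\operatorname{tr}(Z)=\operatorname{Re}\langle R,Z\rangle$. As in (4.8), with $\mathbf p:=\operatorname{diag}(R)$,
$$G(Z)\le\langle R,\mathcal Q^{-1}R\rangle\le\frac q\beta+\frac{\langle\mathbf p,P\mathbf p\rangle}\alpha.$$
The entries of $\mathbf p$ lie in $[0,1]$ and sum to $q$. Thus $\mathbf p$ is a convex combination of indicator vectors of sets of size $q$, and $\langle\mathbf p,P\mathbf p\rangle\le\eta q$ by convexity. This gives (4.8) with $q$ in place of $|U|$, and the proof ends as that of Theorem 4.4. □
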